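# Efficient and honest inference for many subgroup treatment effects using multi-source data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borrowing from other data sources can sharpen estimates of subgroup treatment effects in a target population. Wang, Levis, Steingrimsson and Dahabreh (2024) showed that a pooled doubly robust estimator is efficient when the sources are exchangeable and a product of nuisance errors is $o(n^{-1/2})$. We strengthen this result for $K$ subgroups of a target population whose own propensity score is known or well estimated. First, we relax the rate condition to $o(\sqrt{K/n})$, which is necessary and sufficient for the efficient expansion to hold in mean square over subgroups. Second, for $K\to\infty$, we construct a simultaneous confidence band whose coverage requires neither that rate condition nor exchangeability of the sources. When both hold in each subgroup, almost all its intervals have the efficient length, provided that pooling reduces the variance by a factor of at most three. The constant three cannot be improved. We also find the optimal length when the conditions fail in an unknown set of $K^\theta$ subgroups, exactly outside one parameter window and within a factor of $1.061$ inside it.

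*Keywords:* Adaptive confidence band; data fusion; double robustness; minimax lower bound; multi-source data; subgroup analyses.

## 1 Introduction

A single trial rarely has enough participants to estimate treatment effects precisely in all of its subgroups. Related trials and cohorts can supply more information, but their participants differ from those of the target trial. Using them requires an assumption that outcomes are transportable, together with models for the differences between the sources.

Wang et al. (2024) developed doubly robust estimators for this problem. Their main result, Theorem 2, writes the estimation error for a fixed subgroup as an average of the efficient influence function plus a product of nuisance errors. The estimator is efficient if this product is $o_p(n^{-1/2})$, and they use the expansion to build simultaneous confidence bands. Other bands for several subgroups (Wei et al., 2023) or for a growing number of parameters (Belloni et al., 2018) likewise require every remainder to be negligible. One poorly fitted or non-transportable subgroup can therefore destroy their coverage.

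The product condition can be weakened using smoothness (Liu et al., 2017) or information about the learners' function classes (Gu et al., 2026). For a single effect with arbitrary nuisance estimates, the product rate is generally unimprovable (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Another literature combines an unbiased estimator with a possibly biased one to reduce estimation risk (Green and Strawderman, 1991; Chen et al., 2021; Han et al., 2021; Rosenman et al., 2023). Without a known bound on the bias, however, there is limited room to shorten a single confidence interval (Armstrong and Kolesár, 2021; Chen et al., 2021). With many parameters, a standard remedy is to let some intervals miss (Cai et al., 2014; Armstrong et al., 2022).

In this paper, we require all intervals to cover simultaneously and instead allow a vanishing fraction of them to remain long. We first improve the remainder in the expansion of Wang et al. We then construct a band that is valid however poorly the other sources are modeled, and that attains the efficient length whenever borrowing is moderate and the models are adequate in most subgroups. Lower bounds show that the resulting thresholds are sharp. To our knowledge, neither such a band nor these thresholds have been obtained before.

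## 2 Inference on many subgroups of an internal target population

An observation $O=(X,S,A,Y)$ consists of covariates, a source label, a treatment in a fixed finite set, and an outcome. The subgroup label $\widetilde X\in\{1,\dots,K\}$ is a function of $X$. We fix a target source $s$ and write $T=I(S=s)$. Both $K$ and the data law may depend on $n$.

We condition on the subgroup labels, so subgroup $k$ contributes $n_k$ independent, identically distributed observations, with $\sum_kn_k=n$. Let $E_k$, $\|\cdot\|_k$ and $\mathbb P_k$ be the expectation, $L_2$ norm and sample average within subgroup $k$. The overall norm is given by $\|f\|^2=\sum_k(n_k/n)\|f\|_k^2$. Functions indexed by treatment are regarded as vector valued.

### 2.1 Identification

For a fixed nonzero vector $(c_a)$, the parameters are
$$\phi_k=\sum_a c_aE(Y^a\mid \widetilde X=k,S=s),\qquad k=1,\dots,K.$$
They include subgroup potential outcome means and treatment effects. We assume consistency, positivity and no unmeasured confounding within source $s$. Then $\phi_k=\kappa_kE_k\{T\tau(X)\}$, where
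$$\kappa_k=1/E_kT,\qquad \tau=\sum_ac_a\mu_a,\qquad \mu_a(X)=E(Y\mid X,A=a,S=s).$$
Wang et al. also assume exchangeability within and across the other sources, which implies
$$Y\perp\!\!\!\perp S\mid (X,A).\tag{1}$$
We will need (1) for efficiency but not for coverage.

### 2.2 Estimation

Let $q(X)=\Pr(T=1\mid X)$, $\eta_a(X)=\Pr(A=a\mid X)$ and $e_a(X)=\Pr(A=a\mid X,T=1)$. Define the weights $w=c_Aq/\eta_A$ and $w^\circ=Tc_A/e_A$, and put
$$\Phi_k=\kappa_k\{T(\tau-\phi_k)+w(Y-\mu_A)\},\qquad \Phi_k^\circ=\kappa_k\{T(\tau-\phi_k)+w^\circ(Y-\mu_A)\}.$$
The first is the efficient influence function of Wang et al., normalized within the subgroup. The second uses only the target source. Set
$$\sigma_k^\circ=\|\Phi_k^\circ\|_k/\sqrt{n_k},\qquad \rho_k=\|\Phi_k\|_k/\|\Phi_k^\circ\|_k.$$
Under (1), $w=E(w^\circ\mid X,A,Y)$, so $\Phi_k^\circ-\Phi_k$ is orthogonal to $\Phi_k$. Pooling thus multiplies the variance by $\rho_k^2\le1$.

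As in Wang et al., the nuisance estimates $\hat\mu,\hat q,\hat\eta,\hat e$ come from an independent sample. We treat them as fixed. With plug-in versions $\hat\tau,\hat w,\hat w^\circ$, let
$$U=T\hat\tau+\hat w(Y-\hat\mu_A),\qquad U^\circ=T\hat\tau+\hat w^\circ(Y-\hat\mu_A).$$
Their estimator is $\hat\phi_k=\mathbb P_kU/\mathbb P_kT$, and the target-only estimator is $\hat\phi_k^\circ=\mathbb P_kU^\circ/\mathbb P_kT$. For $\ell>0$, we use
$$\tilde\phi_k=\operatorname{median}\big\{\hat\phi_k^\circ-\ell n_k^{-1/2},\ \hat\phi_k,\ \hat\phi_k^\circ+\ell n_k^{-1/2}\big\}.$$
This is the limited translation rule of Efron and Morris (1971), closely related to the anchored thresholding of Chen et al. (2021).

### 2.3 Asymptotic theory

Fix a constant $L$. Let $\mathcal M$ be the class of laws satisfying the following conditions.

- **(a1)** $n_k\ge n/(LK)$; $\Pr(A=a,T=j\mid X)\ge1/L$ for all $a$ and $j\in\{0,1\}$; and $\hat q,\hat\eta_a,\hat e_a\in[1/L,1]$.
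- **(a2)** $|Y|\le L$, $|\hat\mu_a|\le L$, and $\operatorname{Var}(Y\mid X,A,S)\ge1/L$.
- **(a3)** $\|\hat\mu-\mu\|_k\|\hat e-e\|_k\le Ln_k^{-1/2}$ for every $k$.

Condition (a3) is automatic when the target source is a randomized trial, as in the application of Wang et al. The other sources may be observational and confounded.

The error product in their theorem and its subgroup version are
$$\delta=\|\hat\mu-\mu\|(\|\hat\eta-\eta\|+\|\hat q-q\|),\qquad \delta_k=\|\hat\mu-\mu\|_k(\|\hat\eta-\eta\|_k+\|\hat q-q\|_k).$$
Fix a sequence $\epsilon_n\to0$. Call subgroup $k$ *good* if it satisfies both conditions below, and *bad* otherwise.

- **(g1)** Condition (1) holds in the subgroup, and each of the four nuisance errors is at most $\epsilon_n$ in $\|\cdot\|_k$.
- **(g2)** $\delta_k\le n_k^{-1/2}$.

For $0\le\theta\le1$, let $\mathcal M(\theta)\subset\mathcal M$ contain the laws with at most $K^\theta$ bad subgroups. By (a1) and Cauchy–Schwarz,
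$$\sum_k\sqrt{n_k}\,\delta_k\le\sqrt{LnK}\,\delta.\tag{2}$$
Hence at most $\sqrt{LnK}\,\delta$ subgroups violate (g2).

#### 2.3.1 Properties of the pointwise estimator

Call an array $(\zeta_k)$ *negligible* if $K^{-1}\sum_kn_k\zeta_k^2\to0$ in probability, uniformly over the laws considered. For fixed $K$ this means $\zeta_k=o_p(n^{-1/2})$. Constants $c,C>0$ depend only on $L$ and $(c_a)$. The next result is proved in Appendix A.

**Theorem 1.** *Suppose that (a1)–(a3) hold, that (g1) holds in every subgroup, and that $n/(K\log 2K)\to\infty$ and $\ell\to\infty$. Then*
$$\tilde\phi_k-\phi_k=\mathbb P_k\Phi_k+\tilde R_k+\zeta_k,$$
*where $(\zeta_k)$ is negligible and, with probability tending to one,*
$$|\tilde R_k|\le C\min\{\delta_k,\ell n_k^{-1/2}\}\ \text{ for all }k,\qquad \frac1K\sum_kn_k\tilde R_k^2\le C\ell\,\delta\sqrt{n/K}.$$
*In particular, if $\delta=o(\sqrt{K/n})$ and $\ell$ diverges slowly enough, then $\tilde\phi_k-\phi_k-\mathbb P_k\Phi_k$ is negligible.*

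For fixed $K$, this recovers the conclusion of Wang et al. and caps its remainder. For growing $K$, it weakens their rate condition by a factor of $\sqrt K$.

#### 2.3.2 Simultaneous confidence bands

Now let $K\to\infty$ and $t=\sqrt{2\log K}$. We measure the length of an interval $C_k$ by
$$W_k=\frac{\operatorname{length}(C_k)}{2t\sigma_k^\circ}.$$
The Gaussian simultaneous critical value at any fixed level is $t\{1+o(1)\}$. In good subgroups, the target-only band therefore has $W_k\approx1$. The band of Wang et al. has $W_k\approx\rho_k$, which we call the efficient length.

Our band uses the discrepancy $d=U^\circ-U$. A small discrepancy in one subgroup does not show that the subgroup is unbiased. The discrepancies in all subgroups together, however, bound how many biased subgroups could look unbiased by chance. Put $\gamma=(\log t)^{-1/4}$ and $J=2\lceil\gamma^3t^2\rceil$. For large $K$, proceed as follows.

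1. In each subgroup, set aside $J$ disjoint blocks of $\lfloor n_k/(\gamma t)^2\rfloor$ observations. Let $\chi_k\in\{-1,1\}$ be the product of the signs of the $J$ block sums of $d$, with $\operatorname{sign}(0)=1$.

2. From the remaining $n_k'=n_k\{1-O(\gamma)\}$ observations, compute $\hat\phi_k^\circ$, and $\tilde\phi_k$ with $\ell=\gamma t$. Also compute the Student statistic $D_k$ for the mean of $d$, the sample standard deviation $\hat v_k$ of $(U^\circ-\hat\phi_k^\circ T)/\mathbb P_kT$, and the sample correlation $\hat r_k$ of this variable with $d$.

3. For $y$ in the grid $\mathcal Y=\{j/\lceil t\rceil:0\le j\le\lceil t\rceil\}$, compute
$$M(y)=\sum_k\chi_kI(|D_k|>ty),\qquad \hat\lambda(y)=\log_K\max\{M(y),K^{(1-y^2)/2}\}.$$

4. If $|D_k|>\gamma t$, set $\hat h_k=1$. Otherwise, with $[y]$ the smallest grid point not below $y$, set
$$\hat h_k=\max\left\{\sqrt{1-\hat r_k^2},\ \inf_{1/2\le u\le1}\frac{u^2+\hat\lambda([u|\hat r_k|])}{2u}\right\}.\tag{3}$$

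5. Report $C_k=\big[\tilde\phi_k\pm t(\hat h_k+\sqrt\gamma)\,\hat v_k/\sqrt{n_k'}\,\big]$.

Taking $u=1$ shows that $\hat h_k\le1$, so no interval is asymptotically longer than its target-only counterpart.

Bounding a nuisance quantity before choosing a critical value follows Berger and Boos (1994). The exceedance counts are modeled on higher criticism (Donoho and Jin, 2004). The signs $\chi_k$ replace its centering: their means are always nonnegative, and nearly zero in good subgroups. We therefore need no precise approximation to the null distribution of $D_k$.

Define
$$H(\rho,\theta)=\min_{1/2\le u\le1}\max\left\{\frac{u^2+\theta}{2u},\ \frac{1+(1+\rho^2)u^2}{4u}\right\},\qquad \overline W(\rho,\theta)=\max\{\rho,H(\rho,\theta)\}.$$
Our main result is proved in Appendix B.

**Theorem 2.** *Suppose that $K\to\infty$ and $n/(K\log^2K)\to\infty$. Then*
$$\inf_{P\in\mathcal M}P(\phi_k\in C_k\text{ for every }k)\to1.$$
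*Moreover, for every $\theta\in[0,1]$ and $\epsilon>0$,*
$$\inf_{P\in\mathcal M(\theta)}P\big(\#\{\text{good }k:W_k>\overline W(\rho_k,\theta)+\epsilon\}\le\epsilon K\big)\to1.$$

The band does not use $\theta$, $\delta$ or $\epsilon_n$. For a randomized target, its coverage holds even if $\hat\mu$, $\hat q$ and $\hat\eta$ are all inconsistent and (1) fails everywhere.

## 3 Lower bounds for an internal target population

The lower bounds hold even if the sources are exchangeable and all their propensity scores are known. Let $P_0$ satisfy (1), and satisfy (a1)–(a2) with $L/2$ in place of $L$. Suppose that $X$ has no atoms under $P_0$ and that the nuisance estimates equal the nuisance functions of $P_0$.

Let $\mathcal M_0\subset\mathcal M$ contain the laws that share $\Pr(A\mid X,S)$ with $P_0$ and satisfy (g1) in every subgroup. Throughout this section we assume $\epsilon_n^4n/(K\log2K)\to\infty$, so that (g1) does not itself force the remainders to be small. The proofs are in Appendices C and D.

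**Theorem 3.** *For every $\epsilon>0$, no estimator $(\check\phi_k)$ makes $\check\phi_k-\phi_k-\mathbb P_k\Phi_k$ negligible over $\{P\in\mathcal M_0:\delta\le\epsilon\sqrt{K/n}\}$.*

Thus the rate condition in Theorem 1 is necessary. For bands, fix $\alpha\in(0,1)$. Call a band *honest* over a class if the lower limit of its worst-case simultaneous coverage is at least $1-\alpha$. Put
$$W^*(\rho,\theta)=\max\Big\{\rho,\ \sqrt\theta,\ \tfrac12\sqrt{1+\rho^2}\Big\}.$$

**Theorem 4.** *Under the growth conditions of Theorem 2, every band that is honest over $\mathcal M_0$ satisfies, for all $\theta\in[0,1]$ and $\epsilon>0$,*
$$\liminf_n\sup_{P\in\mathcal M_0\cap\mathcal M(\theta)}P\big(\#\{k:W_k<W^*(\rho_k,\theta)-\epsilon\}\le\epsilon K\big)\ge1-\alpha.$$
*For $\theta=0$, the supremum may be restricted to laws with no bad subgroup. For bands honest only over $\mathcal M_0\cap\mathcal M(\theta)$, the bound holds with $\max\{\rho_k,\sqrt\theta\}$ in place of $W^*$.*

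**Corollary 1.** *The upper and lower bounds coincide, $\overline W=W^*$, whenever*
$$\theta\le\frac{\rho^2}{1+\rho^2},\qquad\text{or}\qquad\theta\ge\frac1{3-\rho^2},\qquad\text{or}\qquad\rho^2\ge\frac{3-\sqrt5}2.$$
*In all cases $\overline W\le1.061\,W^*$. If $\theta$ is known, a band honest over $\mathcal M(\theta)$ attains $\max\{\rho_k,\sqrt\theta\}$ in the sense of Theorem 2.*

Appendix E gives the proof. When all subgroups are good, the optimal length is
$$\max\Big\{\rho_k,\ \tfrac12\sqrt{1+\rho_k^2}\Big\},$$
which equals the efficient length if and only if $\rho_k^2\ge1/3$. Since $E(w^{\circ2}\mid X,A)=w^2/\Pr(T=1\mid X,A)$, this holds whenever the target supplies at least a third of the data at each value of $(X,A)$.

If (g1) holds everywhere, the condition $\delta=o(n^{-1/2})$ of Wang et al. gives $\theta=1/2$ by (2). Our band then attains $\max\{\rho_k,2^{-1/2}\}$. More generally, if $\rho_k^2\ge\rho^2\ge(3-\sqrt5)/2$ for all $k$, it attains the efficient length whenever $\delta=o(n^{-1/2}K^{\rho^2-1/2})$.

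## 4 Discussion

Wang et al. showed that knowing the propensity score does not change the efficient influence function. It does change what must be assumed for efficient inference. With many subgroups, the target source can be used to check the borrowed information. To first order, and for almost all intervals, this check is free up to a threefold reduction in variance.

Our conditions add bounded outcomes, a variance lower bound, uniformity over subgroups and (a3) to those of Wang et al. The method does not apply to an external target without outcome data. The band is tuned for asymptotic analysis, and $\gamma$ decays far too slowly for direct use in practice. Finite-sample calibration remains open, as does the exact length in the window not covered by Corollary 1.

## Appendix A. Preliminaries and proof of Theorem 1

All order bounds are uniform in $k$ and in the law. Statistics with a zero denominator may be defined arbitrarily.

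**Biases.** Put $\psi_k=\kappa_k(U^\circ-\phi_kT)$. For bounded functions $f_a(X)$,
$$E_k(w^\circ f_A)=E_k(wf_A)=E_k\Big(T\sum_ac_af_a\Big).$$
Taking $f_a=\hat\mu_a-\mu_a$ and using (a3) gives
$$R_k^\circ:=E_k\psi_k=\kappa_kE_k\{(\hat w^\circ-w^\circ)(\mu_A-\hat\mu_A)\}=O(n_k^{-1/2}).\tag{4}$$
In a subgroup satisfying (1), we similarly have
$$R_k:=\kappa_kE_k(U-\phi_kT)=\kappa_kE_k\{(\hat w-w)(\mu_A-\hat\mu_A)\}=O(\delta_k).\tag{5}$$

**Variances.** The covariance matrix of $(\psi_k,d)$ has eigenvalues in $[c,C]$. The upper bound follows from boundedness. For the lower bound, condition on $(X,A,S)$ and consider an arm with $c_A\ne0$. The coefficient of $Y$ in $x_1\psi_k+x_2d$ has magnitude at least $c|x_2|$ when $T=0$, and at least $c|x_1|-C|x_2|$ when $T=1$. One of these is at least a constant times $|x_1|+|x_2|$, so (a1)–(a2) give the claim.

Under (1), the same argument with the true nuisance functions shows that $\sigma_k^\circ\asymp n_k^{-1/2}$ and that $\rho_k$ is bounded away from zero and one.

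Let $v_k$ and $\omega_k$ be the standard deviations of $\psi_k$ and $d$, and let $r_k$ be their correlation. Under (g1), $\psi_k$ and $\kappa_kd$ are within $O(\epsilon_n)$ of $\Phi_k^\circ$ and $\Phi_k^\circ-\Phi_k$ in $\|\cdot\|_k$. By orthogonality and (4)–(5), good subgroups satisfy
$$v_k=\|\Phi_k^\circ\|_k+o(1),\qquad 1-r_k^2=\rho_k^2+o(1),\qquad E_kd=O(n_k^{-1/2}).\tag{6}$$

**Proof of Theorem 1.** We have
$$\hat\phi_k-\phi_k=\frac{\mathbb P_k\Phi_k+R_k+(\mathbb P_k-E_k)\{\kappa_k(U-\phi_kT)-\Phi_k\}}{\kappa_k\mathbb P_kT}.$$
The last term in the numerator has variance $O(\epsilon_n^2/n_k)$. Hoeffding's inequality gives $\max_k|\kappa_k\mathbb P_kT-1|=o_p(1)$. With $\phi_k^*=\phi_k+\mathbb P_k\Phi_k$ and $R_k'=R_k/(\kappa_k\mathbb P_kT)$, it follows that
$$\hat\phi_k-R_k'-\phi_k^*\quad\text{is negligible}.\tag{7}$$
The same expansion holds for $\hat\phi_k^\circ$, with $\Phi_k^\circ$ and $R_k^\circ$.

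Let $\Pi_k$ be the projection onto $[\hat\phi_k^\circ\pm\ell n_k^{-1/2}]$, and define $\tilde R_k=\Pi_k(\hat\phi_k)-\Pi_k(\hat\phi_k-R_k')$. Projection is a contraction, so $|\tilde R_k|\le\min\{|R_k'|,2\ell n_k^{-1/2}\}$. This and (5) give the first bound. The second follows from $n_k\tilde R_k^2\le C\ell\sqrt{n_k}\,\delta_k$ and (2).

It remains to bound $\zeta_k=\Pi_k(\hat\phi_k-R_k')-\phi_k^*$. By (7), it differs negligibly from $\Pi_k(\phi_k^*)-\phi_k^*$. By (4), the magnitude of the latter is at most a negligible term plus
$$n_k^{-1/2}(|G_k|+C-\ell)_+,\qquad G_k=\sqrt{n_k}\,\mathbb P_k(\Phi_k-\Phi_k^\circ).$$
This is negligible because $EG_k^4\le C$ and $\ell\to\infty$. ∎

## Appendix B. Proof of Theorem 2

Here $\mathbb P_k$ averages over the $n_k'$ retained observations. We have $\min_kn_k/t^4\to\infty$. Any factor $e^{O(t)}$ is $K^{O(\gamma)}$, and $K^{-c\sqrt\gamma+O(\gamma)}\to0$. Define
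$$Z_k=\frac{\sqrt{n_k'}(\mathbb P_k-E_k)\psi_k}{v_k},\qquad Z_k'=\frac{\sqrt{n_k'}(\mathbb P_k-E_k)d}{\omega_k},\qquad b_k=\frac{\sqrt{n_k'}\,E_kd}{t\omega_k}.$$

**Step 1: tail bounds.** Let $\hat\omega_k$ be the sample standard deviation of $d$. Let $\Omega_k$ be the event that $\kappa_k\mathbb P_kT$, $\hat v_k/v_k$ and $\hat\omega_k/\omega_k$ are within $\gamma$ of one, and that $|\hat r_k-r_k|\le\gamma$.

By Appendix A, these statistics are Lipschitz functions of the first two sample moments of $(T,U^\circ,d)$ near the population moments. The bias (4) is $o(\gamma)$. Hoeffding's inequality therefore gives $P(\Omega_k^c)\le Ce^{-c\gamma^2n_k}\le K^{-10}$. On $\Omega_k$ we have $D_k=\{1+O(\gamma)\}(tb_k+Z_k')$.

For bounded $u,u'$, a Taylor expansion of the log moment generating function has error $O(t^3/\sqrt{n_k})=o(t)$. Hence
$$E\exp\{t(uZ_k+u'Z_k')\}\le K^{u^2+2r_kuu'+u'^2+O(\gamma)}.\tag{8}$$

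We also use Cramér's theorem (Petrov, 1975, Chapter VIII). For a standardized sum of $N$ independent, identically distributed bounded variables with variance bounded below, the log ratio of its upper tail at $x$ to the normal tail is $O\{(1+x^3)/\sqrt N\}$ for $0\le x\le c\sqrt N$. Applied to $\pm Z_k'$, it gives, for $y\in[0,1]$,
$$P(|D_k|>ty)\ge K^{-(y-|b_k|)_+^2-O(\gamma)},\tag{9}$$
$$P(|D_k|>ty)\le K^{-y^2+O(\gamma)}\qquad\text{if }|b_k|\le\gamma.\tag{10}$$

**Step 2: the signs.** Let $\varsigma_k$ be the expected sign of one block sum. Since $J$ is even, $E\chi_k=\varsigma_k^J\ge0$. A block has at least $t^2$ observations, and its sum has a ratio of mean to standard deviation equal to $\{1+o(1)\}b_k/\gamma$. With $F$ the standard normal distribution function, the Berry–Esseen theorem gives
$$\varsigma_k=2F\big(\{1+o(1)\}b_k/\gamma\big)-1+O(1/t).$$
If $|b_k|>\gamma$, then $|\varsigma_k|\ge1/2$. If $k$ is good, (6) gives $b_k=O(1/t)$, so $|\varsigma_k|\le t^{-1/2}$. Consequently
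$$E\chi_k\ge2^{-J}\ge K^{-O(\gamma)}\ \text{ if }|b_k|>\gamma,\qquad E\chi_k\le t^{-J/2}\le K^{-1}\ \text{ if }k\text{ is good}.\tag{11}$$

**Step 3: the signed counts.** Since $\chi_k$ and $D_k$ are independent,
$$m(y):=EM(y)=\sum_kE\chi_k\,P(|D_k|>ty),$$
and every summand is nonnegative. Split the subgroups according to whether $|b_k|>\gamma$. By (10)–(11),
$$\operatorname{Var}M(y)\le\sum_kP(|D_k|>ty)\le K^{O(\gamma)}\{m(y)+K^{1-y^2}\}.$$
Apply Chebyshev's inequality at the $O(t)$ grid points. With probability tending to one, for all $y\in\mathcal Y$,
$$|M(y)-m(y)|\le K^{O(\gamma)}\{\sqrt{m(y)}+K^{(1-y^2)/2}\}\le\tfrac12m(y)+K^{(1-y^2)/2+O(\gamma)}.$$
On this event,
$$\hat\lambda(y)=\lambda(y)+O(\gamma),\qquad\text{where }\lambda(y)=\log_K\max\{m(y),K^{(1-y^2)/2}\}.\tag{12}$$

**Step 4: coverage.** Put $\varrho_k=\sqrt{1-r_k^2}\ge c$. Let $h_k$ be the minimum of $\{u^2+\lambda(y)\}/(2u)$ over $u\in[1/2,1]$ and $y\in\mathcal Y$ with $\big|y-u|r_k|\big|\le2\gamma$. This number is nonrandom. On $\bigcap_k\Omega_k$ and the event (12), the quantity (3) is at least $\max\{\varrho_k,h_k\}-O(\gamma)$.

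On the same events, $\phi_k\notin C_k$ implies $|Z_k|\ge t\{\hat h_k+\sqrt\gamma-O(\gamma)\}$. This uses (4) and $|\tilde\phi_k-\hat\phi_k^\circ|\le\gamma t/\sqrt{n_k'}$.

A miss with $|D_k|>\gamma t$ thus requires $|Z_k|\ge t(1+\sqrt\gamma/2)$. By (8), these events have total probability at most $K^{-\sqrt\gamma+O(\gamma)}$. Any other miss requires the event
$$B_k=\{|Z_k|\ge t\bar h_k,\ |Z_k'+tb_k|\le2\gamma t\},\qquad \bar h_k=\max\{\varrho_k,h_k\}+\sqrt\gamma/2.$$
If $|b_k|>2$, then (8) gives $P(B_k)\le K^{-3}$.

Suppose that $|b_k|\le2$ and that $u\ge0$ is bounded. On $B_k\cap\{Z_k>0\}$, we have $t(uZ_k+u'Z_k')\ge t^2\{u\bar h_k-u'b_k-O(\gamma)\}$. Apply Markov's inequality and (8) with $u'=-(r_ku+b_k)$, and repeat with $-Z_k$ in place of $Z_k$. This gives
$$P(B_k)\le K^{-(2u\bar h_k-u^2)-(u|r_k|-|b_k|)^2+O(\gamma)}.\tag{13}$$

If $|b_k|\le\gamma$, take $u=1/\varrho_k$ in (13). Then $P(B_k)\le K^{-1-\sqrt\gamma+O(\gamma)}$.

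If $\gamma<|b_k|\le2$, take the pair $(u,y)$ that attains $h_k$. Then $2u\bar h_k-u^2\ge\lambda(y)+\sqrt\gamma/2$. By (9), (11) and (13),
$$P(B_k)\le K^{-\sqrt\gamma/2+O(\gamma)}\,\frac{E\chi_k\,P(|D_k|>ty)}{K^{\lambda(y)}}.$$
Over the subgroups that share a value of $y$, the fractions sum to at most $m(y)/K^{\lambda(y)}\le1$. There are $O(t)$ values of $y$. Hence $\sum_kP(B_k)\to0$, which proves coverage.

**Step 5: length.** For $P\in\mathcal M(\theta)$, (11) gives $m(y)\le K^\theta+1$. On the event (12),
$$\hat\lambda([u|\hat r_k|])\le\max\{\theta,(1-u^2\hat r_k^2)/2\}+O(\gamma).$$
Substitute this into (3) and use (6). On $\bigcap_k\Omega_k$, every good subgroup with $|D_k|\le\gamma t$ then has $W_k\le\overline W(\rho_k,\theta)+o(1)$.

In good subgroups $tb_k=O(1)$, so $P(|D_k|>\gamma t)\to0$ uniformly. By Markov's inequality, only $o_p(K)$ good subgroups have $|D_k|>\gamma t$. ∎

## Appendix C. A family of alternatives and proof of Theorem 3

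We use random sign perturbations in the manner of Robins et al. (2009) and Jin and Syrgkanis (2024). In Appendices C and D, $\Phi_k,\Phi_k^\circ,\sigma_k^\circ,\rho_k$ refer to $P_0$, and $\bar\rho_k=\sqrt{1-\rho_k^2}$.

**Lemma 1.** *Fix a subgroup $k$ and $z=(z_1,z_2)$ with $|z|^2\le2\log2K$. Put $\beta=(|z_2|/\sqrt{n_k})^{1/2}$. For large $n$, there are a law $Q_z$, equal to $P_0$ at $z=0$, and a finite family of laws $P_{z,\xi}$ for this subgroup with the following properties.*

*(i) Each $P_{z,\xi}$ satisfies the requirements of $\mathcal M_0$. Its nuisance errors are $O(|z|/\sqrt{n_k}+\beta)$ pointwise, and its density relative to $P_0$ is uniformly $1+o(1)$.*

*(ii) The parameter does not depend on $\xi$, and*
$$\phi_k(P_{z,\xi})-\phi_k(P_0)=\sigma_k^\circ(\rho_kz_1+\bar\rho_kz_2)+O(|z|^2/n_k).$$
*If $z_1=0$, the remainder (5) equals $-\sigma_k^\circ\bar\rho_kz_2$.*

*(iii) The uniform mixture of the laws $P_{z,\xi}^{n_k}$ is within $1/(nK)$ of $Q_z^{n_k}$ in total variation.*

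*(iv) We have $1+\chi^2(Q_z^{n_k}\,\|\,Q_{(z_1,0)}^{n_k})\le\exp[\{1+o(1)\}z_2^2]$. Under $P_0$, the log likelihood ratio of $Q_z^{n_k}$ to $Q_0^{n_k}$ has mean $-\{1+o(1)\}|z|^2/2$ and variance $O(|z|^2)$.*

*Proof.* Let $\Gamma_1$ and $\Gamma_2$ be $\Phi_k$ and $\Phi_k^\circ-\Phi_k$ scaled to unit norm. They are bounded, centered and orthogonal. Write
$$n_k^{-1/2}(z_1\Gamma_1+z_2\Gamma_2)=Tf_0+f_1+Tf_2,$$
where $f_0,f_1,f_2$ are constant multiples of $\tau-\phi_k$, $w(Y-\mu_A)$ and $c_A(Y-\mu_A)/e_A$, respectively. Their magnitudes are $O(|z_1|/\sqrt{n_k})$, $O(|z|/\sqrt{n_k})$ and $O(\beta^2)$.

For a function $\xi(X)\in\{-1,1\}$, define, with $0/0=0$,
$$\frac{dP_{z,\xi}}{dP_0}=(1+Tf_0+T\beta\xi)(1+f_1+\xi f_2/\beta)=p_z+\xi\Psi_z,$$
where $\Psi_z$ does not involve $\xi$ and
$$p_z=1+n_k^{-1/2}(z_1\Gamma_1+z_2\Gamma_2)+Tf_0f_1.$$
Let $dQ_z=p_z\,dP_0$. This is a probability law because $f_1$ has mean zero given $(X,A,S)$.

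Partition the subgroup's covariate space into finitely many pieces of arbitrarily small probability. Lyapunov's theorem states that a finite-dimensional atomless vector measure has convex range. We can therefore split each piece into two parts on which the $P_0$ integrals of $T$, $\Psi_z\Phi_k$ and $\Psi_z\Phi_k^\circ$ agree. Let $\xi$ range over the functions that are constant on each part and take opposite signs on the two parts of each piece.

The first factor of the density changes only the law of $(X,S)$ and preserves $E_kT$. The second changes only the law of $Y$ given $(X,A)$, identically in all sources. Thus (1) and all source-specific propensity scores are preserved. Both factors are $1+O(|z|/\sqrt{n_k}+\beta)=1+o(\epsilon_n)$, which proves (i).

Since $e$ and $E_kT$ are unchanged, the change in $\phi_k$ equals $E_{P_{z,\xi}}\Phi_k^\circ=E_{P_0}(p_z\Phi_k^\circ)$. Similarly, $R_k=E_{P_0}\{p_z(\Phi_k-\Phi_k^\circ)\}$. Orthogonality gives (ii), noting that $f_0=0$ when $z_1=0$.

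If no two observations lie in the same piece, their signs are independent under the mixture. On that event the mixture density equals $\prod_ip_z(O_i)$. Its probability under $Q_z^{n_k}$ approaches one as the partition is refined, which proves (iii).

Finally, $p_z-p_{(z_1,0)}=z_2\Gamma_2/\sqrt{n_k}+O(|z_1z_2|/n_k)$. The divergence for one observation is therefore $\{1+o(1)\}z_2^2/n_k$. Taking products, and expanding $\log p_z$ to second order, proves (iv). ∎

**Proof of Theorem 3.** Independently in each subgroup, choose $z=(0,0)$ or $z=(0,c_0)$ with equal probability, and then choose $\xi$ uniformly. By Lemma 1(i),
$$\delta\le Cc_0\sum_k\sqrt{n_k}/n\le Cc_0\sqrt{K/n}.$$
For small $c_0>0$, all these laws belong to the stated class.

Suppose that $\check\phi$ had the expansion. By (7), $\hat\phi_k-\check\phi_k-R_k$ would be negligible. By Lemma 1(ii), the two possible values of $\sqrt{n_k}R_k$ are known and separated by a positive constant. We could therefore recover the choices of $z$ with an expected fraction of errors tending to zero.

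By Lemma 1(iii), the same would hold for independent samples from the laws $Q_z^{n_k}$. By (iv), however, the two laws for each subgroup have bounded $\chi^2$ divergence. Each Bayes error is thus bounded below by a positive constant, a contradiction. ∎

## Appendix D. Proof of Theorem 4

Fix a small $\nu>0$. For each subgroup, select the row below that corresponds to the largest term in $W^*(\rho_k,\theta)$, breaking ties by the earlier row.

| Largest term | $(g_k,b_k)$ | $\pi_k=K^{g_k^2+b_k^2-1+\nu}$ |
|---|---|---|
| $\rho_k$ | $(\sqrt{1-\nu},\,0)$ | $1$ |
| $\sqrt\theta$ | $\sqrt{\theta-2\nu}\,(\rho_k,\bar\rho_k)$ | $K^{\theta-1-\nu}$ |
| $\frac12\sqrt{1+\rho_k^2}$ | $\sqrt{\frac{1-4\nu}{1+\rho_k^2}}\,(\rho_k,\bar\rho_k/2)$ | $K^{-1/2-b_k^2-\nu}$ |

The last entry uses $g_k^2+2b_k^2=1/2-2\nu$. For sufficiently small $\nu$,
$$\rho_kg_k+\bar\rho_kb_k\ge W^*(\rho_k,\theta)-\epsilon/2.\tag{14}$$

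Assign independent states $z$ to the subgroups as follows:

- the state $0$ has probability $1-2/t$;
- each of the states $\pm t(g_k,0)$ has probability $(1-\pi_k)/t$;
- each of the *extreme* states $\pm t(g_k,b_k)$ has probability $\pi_k/t$.

Then choose $\xi$ uniformly. This defines a prior on $\mathcal M_0$. By Lemma 1(ii)–(iii), we may compute probabilities, up to $o(1)$, as if the samples came from $Q_z^{n_k}$, with $\phi_k$ determined by the state.

**Step 1: most subgroups could be in either extreme state.** Call a subgroup *ambiguous* if both extreme states have posterior probability at least $K^{-1+\nu/2}$.

Suppose that the true state is zero. By Lemma 1(iv) and Chebyshev's inequality, both extreme likelihood ratios are at least $K^{-g_k^2-b_k^2-\nu/4}$ with probability tending to one. The prior average of the likelihood ratios has mean one, so it is at most $t$ with probability at least $1-1/t$. On these events, each extreme state has posterior probability at least $t^{-2}K^{-1+3\nu/4}\ge K^{-1+\nu/2}$. Since state zero has probability $1-2/t$, all but $o_p(K)$ subgroups are ambiguous.

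**Step 2: an honest band has few short intervals.** Call $C_k$ *short* if its length is less than $2t\sigma_k^\circ\{W^*(\rho_k,\theta)-3\epsilon/4\}$. By (14) and Lemma 1(ii), a short interval excludes at least one of the two extreme parameter values.

The states are independent under the posterior. If at least $\epsilon K/2$ ambiguous subgroups have short intervals, the posterior probability of simultaneous coverage is at most
$$(1-K^{-1+\nu/2})^{\epsilon K/2}\to0.$$
Honesty implies that the coverage averaged over the prior is at least $1-\alpha-o(1)$. Hence, under the prior mixture,
$$P(\text{at most }\epsilon K\text{ intervals are short})\ge1-\alpha-o(1).\tag{15}$$

**Step 3: the biases in the third row are undetectable.** This step is a sparse mixture calculation of the kind introduced by Ingster (1997). Modify the prior by setting $\pi_k=0$ in every subgroup assigned to the third row. By joint convexity of $\chi^2$ and Lemma 1(iv), the divergence of the original marginal law of such a subgroup from the modified one is at most
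$$\pi_k^2K^{2b_k^2+o(1)}=K^{-1-2\nu+o(1)}.$$
These divergences sum to $o(1)$. The two laws of the full data are therefore $o(1)$ apart in total variation, and (15) also holds under the modified prior.

Subgroups with $z_2=0$ are good, because Lemma 1(i) gives $\delta_k=O(t^2/n_k)=o(n_k^{-1/2})$. Under the modified prior, bad subgroups arise only from the second row, and their expected number is at most $K^{\theta-\nu}$. This prior thus gives probability $1-o(1)$ to $\mathcal M(\theta)$. For $\theta=0$ the second row is never used, so there are no bad subgroups.

Some law in the required class consequently satisfies (15). By Lemma 1(i), its values of $\sigma_k^\circ$ and $\rho_k$ are within factors $1+o(1)$ of those under $P_0$. This proves the first two assertions.

For the last assertion, use only the first two rows and replace $W^*$ by $\max\{\rho_k,\sqrt\theta\}$. The original prior then gives probability $1-o(1)$ to $\mathcal M_0\cap\mathcal M(\theta)$, and Steps 1 and 2 suffice. ∎

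## Appendix E. Proof of Corollary 1

The two functions in the definition of $H$ have minima $\sqrt\theta$ and $\frac12\sqrt{1+\rho^2}$, at $u=\sqrt\theta$ and $u=(1+\rho^2)^{-1/2}$ respectively. Hence $\overline W\ge W^*$. The first function is at least the second exactly when $2\theta\ge1-(1-\rho^2)u^2$. Substituting the two minimizers gives
$$H=\tfrac12\sqrt{1+\rho^2}\ \text{ if }\theta\le\frac{\rho^2}{1+\rho^2},\qquad H=\sqrt\theta\ \text{ if }\theta\ge\frac1{3-\rho^2}.$$
In both cases the minimizer lies in $[1/2,1]$.

If $\rho^2\ge(3-\sqrt5)/2$, then $\rho^2\ge1/(3-\rho^2)$. Thus $H=\sqrt\theta$ for $\theta\ge\rho^2$, and $H\le\rho$ for smaller $\theta$ by monotonicity. This proves the three cases of equality.

In the remaining cases $\theta<1/2$. Put $\vartheta=\max\{\theta,(1+\rho^2)/4\}\in[1/4,1/2]$. The choice $u=2^{-1/2}$ gives
$$H\le\frac{1/2+\vartheta}{\sqrt2}\le\frac3{2\sqrt2}\sqrt\vartheta\le1.061\,W^*.$$

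Finally, if $\theta$ is known, replace (3) by $\max\{\sqrt{1-\hat r_k^2},\sqrt\theta\}$. The good subgroups are covered by the case $|b_k|\le\gamma$ in Step 4 of Appendix B. A miss in one of the at most $K^\theta$ bad subgroups requires $|Z_k|\ge t(\sqrt\theta+\sqrt\gamma/2)$. Cramér's bound, whose logarithmic error is $o(t)$, shows that these events have total probability at most $2K^{-\gamma/4}e^{o(t)}\to0$. The length bound follows as in Step 5. ∎
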